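# Frayed or Aliased: How Far Any Rotary Embedding Can Extrapolate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary positional embedding (RoPE) fails on long inputs when unseen rotations lift ordinary keys above the attention sink. Many remedies change the frequencies. We ask how far the best choice can reach, allowing any number of channels, any frequencies, and any rescaling of them at test time. We require that no rotary logit outgrow its training bound by more than a factor $1/t$, which protects the sink. We also require that some head can single out a position with normalized margin $\gamma\le 1-t$. After training at length $L$, the longest context with both properties is
$$L^{(1+o(1))\,I(1-\gamma)/I(t)},$$
where $I$ is the large-deviation rate of the cosine of a uniform angle. The error term vanishes as $L\to\infty$ and then $\gamma\to0$, uniformly in $t$. For every $\gamma\le1/2$ the exponent is correct up to an absolute constant factor. About $\log L/I(t)$ uniformly random frequencies attain it without rescaling. Damping the rotated channels by a constant factor per training window removes the limit altogether.

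## 1 Introduction

An attention head needs two things from its position encoding. It must be able to locate a token, such as the previous one. When it has nothing to retrieve, it must also be able to ignore every ordinary token and attend to the sink. RoPE (Su et al., 2024) supplies both within the training length, and the difficulty is to keep both beyond it.

Wertheimer et al. (2026) describe how the second ability is lost. Keys and queries lie in opposed clusters, so a sink key near the origin wins by default. Long inputs rotate the clusters into one another, and the sink stops winning. They propose two criteria for length generalization: some cluster separation must survive in the limit, and that limit must be reached during training. Their method, RoPE-ID, rotates half the channels at high frequency. They note that the criteria are not sufficient. This leaves open which frequencies guarantee that the sink survives, and for how long such frequencies can still encode position.

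Each requirement is easy to meet alone. A periodic embedding never produces an unseen rotation, but it confuses positions one period apart. Many generic frequencies separate positions over enormous lengths, but training sees few of their phase combinations. Between these extremes lie geometric ladders, resonant frequencies, mixed-radix constructions and learned schedules. Any of them might use arithmetic relations among frequencies to do better.

We show that none does, to leading order in the exponent. Training positions must *cover* the phases that occur later, and each independent rotation plane uses $I(t)$ of the available $\log L$ nats. Distinct positions must be *packed* apart, and each plane supplies about $I(1-\gamma)$ nats. Theorem 1 proves that this accounting holds for every design, however many planes it has and however they are related. Theorem 2 attains it, and Theorem 3 states the resulting law.

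## 2 Background and Related Work

**Position Encoding.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $y\in\mathbb T^r$, let $R(y)$ rotate the $j$th coordinate plane of $\mathbb R^{2r}$ by $y_j$. With frequencies $\theta\in\mathbb T^r$, the rotated channels contribute $\langle q,R(x\theta)k\rangle$ to the logit at distance $x$. Barbero et al. (2025) and Wertheimer et al. (2026) leave some channels unrotated. Sun et al. (2023) add exponential damping.

**Context Length Extension.** Position Interpolation (Chen et al., 2023), YaRN (Peng et al., 2024) and LongRoPE (Ding et al., 2024) replace $\theta$ by another vector for longer inputs. Resonance RoPE (Wang et al., 2024) rounds wavelengths to integers. Our upper bound covers all such replacements when no further training is done.

**Limits of RoPE.** The closest results concern a given schedule. Liu (2026) bounds the usable base of a geometric ladder. Wu et al. (2026) derive, for such ladders, a conditional length limit from a conflict between token preference and positional sensitivity. Du et al. (2026) bound an approximate period by pigeonholing the phases of the dominant channels, so their bound grows with the number of those channels. Lee (2026) obtains length-generalization rates for deep transformers with a fixed frequency vector, including an obstruction from phases missed in training. We optimize over all schedules, with constants independent of dimension.

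**Mathematical Tools.** Our greedy choice of frequencies follows the proof of Chang's lemma (Chang, 2002) in the relative form of Sanders (2012). The usual pigeonhole step after that lemma would lose a factor $\log\log L$ in our exponent. We replace it with a correlation inequality for lattice Gaussians due to Regev and Stephens-Davidowitz (2017). The construction combines random coding with the repeated squaring of an uncovered set, an idea of Rogers (1959) and Cohen (1983).

## 3 Analysis

A **rotary design** of training length $L$ consists of a number of planes $r$, training phases $y_0,\dots,y_{L-1}\in\mathbb T^r$, and test frequencies $\theta\in\mathbb T^r$. It is **fixed** if $y_m=m\theta$. Allowing arbitrary $y_m$ includes every rescaling of frequencies between training and testing.

For $U$ uniform on $\mathbb T$ and $0\le t<1$, define
$$\psi(\lambda)=\log\mathbb E\,e^{\lambda\cos U},\qquad I(t)=\sup_{\lambda\ge0}\big(\lambda t-\psi(\lambda)\big).$$
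Logarithms are natural. The function $I$ is continuous and strictly increasing. The standard Bessel estimates $\psi(\lambda)\le\lambda^2/4$, $\psi(\lambda)\sim\lambda^2/4$ at zero, and $e^{\psi(\lambda)}\asymp e^\lambda/\sqrt{1+\lambda}$ give
$$I(t)\ge t^2,\qquad I(t)\sim t^2\ \ (t\to0),\qquad I(1-\gamma)=\tfrac12\log\tfrac1\gamma+O(1).\tag{1}$$

### 3.1 Sink Safety

Following Wertheimer et al., put the sink key at the origin, so that its logit is zero. An ordinary key has logit $\langle q,R(\cdot)k\rangle-c$, where $c>0$ is the separation supplied by unrotated channels.

A design is **$t$-safe up to $N$** if, for all $q,k\in\mathbb R^{2r}$ and all $c>0$,
$$\max_{m<L}\langle q,R(y_m)k\rangle\le tc\quad\Longrightarrow\quad\max_{0\le x<N}\langle q,R(x\theta)k\rangle\le c .$$
Thus a key that uses at most a fraction $t$ of the separation in training never overtakes the sink. Temperature scaling has no effect on this property.

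Call a distance $x$ **covered** for a unit key $k$ if
$$\langle R(x\theta)k,R(y_m)k\rangle\ge t\quad\text{for some }m<L .$$
Safety implies that every $0\le x<N$ is covered for every unit key. Otherwise take $q=R(x\theta)k$ and $c$ slightly below $1$.

An uncovered distance breaks the sink at moderate logit size. With this $q$, give ordinary tokens the logits
$$\frac{4\log L}{1-t}\Big(\langle q,R(\cdot)k\rangle-\frac{1+t}2\Big).$$
The sink has weight at least $1-1/L$ throughout training. Its weight is at most $1/L^2$ once a token stands at distance $x$.

### 3.2 Positional Margin

A design has **margin $\gamma$ on $[w,N)$** if some unit vectors $q,k$ satisfy
$$\langle q,k\rangle-\langle q,R(x\theta)k\rangle\ge\gamma\qquad\text{for all integers }w\le x<N .$$
For $w=1$, this is what a head needs to prefer one position to all earlier ones. A fixed offset, such as that of a previous-token head, can be absorbed into $k$. For larger $w$ it asks only for a recency preference. Without margin $\gamma$, no pair with $\|q\|\|k\|\le1/\gamma$ achieves a logit gap of $1$.

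### 3.3 A Lattice Perspective on Fraying

Choose a list of frequencies. Weight each distance by a Gaussian in its size and a periodic Gaussian in each listed phase. The total weight is a smooth count of the distances at which those phases nearly return to zero, and it is a Gaussian sum over a lattice. Three facts control it. They are stated informally here and formally in A.1.

**Lemma 1.** *Under this weighting, any phase that is biased toward zero concentrates there as the Gaussians narrow, at a rate independent of dimension.*

**Lemma 2.** *If many distances are covered, every list has large total weight.*

**Lemma 3.** *If the design has a margin, a list that concentrates all phases has small total weight.*

We extend the list while some frequency is nearly independent of it. Lemma 2 stops this process after about $\log L/I(t)$ steps. Lemma 1 then lets that short list control every plane, and Lemma 3 bounds $N$. A variant of the argument handles $t$ near $1$.

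**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $0<t<1$, $0<\gamma\le1-t$ and $0<p\le1$, and let $1\le w\le N$ be integers. Suppose a rotary design has margin $\gamma$ on $[w,N)$. Suppose also that, for every unit key, at least $pN$ of the distances $0\le x<N$ are covered. Then*
$$\log\frac Nw\le(1+\varepsilon)\left(\frac{\log(9L/p)}{I(t)}+2\right)\big(I(1-\gamma)+C_\varepsilon\big).\tag{2}$$

Neither $r$ nor the frequencies appear in (2), and safe designs satisfy it with $p=1$. Taking $p=L^{-\delta}$ shows that failure is widespread. Slightly beyond the exponent in (2), any design that keeps its margin has a single key for which all but an $L^{-\delta}$ fraction of the distances are uncovered.

## 4 Method

Theorem 1 suggests rotating about $\log L/I(t)$ planes and leaving all other channels unrotated. It suffices to draw the frequencies uniformly.

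**Theorem 2.** *Fix $t,\gamma,\varepsilon\in(0,1)$. Let $r=\lfloor(1-\varepsilon)\log L/I(t)\rfloor$, and let $\theta$ be uniform on $\mathbb T^r$. With probability tending to $1$ as $L\to\infty$, both statements below hold.*

*(a) For all $q,k$,*
$$\max_{0\le m<L}\langle q,R(m\theta)k\rangle\ \ge\ t\max_{y\in\mathbb T^r}\langle q,R(y)k\rangle .$$
*In particular, the fixed design is $t$-safe at every length.*

*(b) The design has margin $\gamma$ on $[1,N)$ for $N=\lfloor e^{rI(1-\gamma)}/r\rfloor$.*

Part (a) is a sufficient criterion for preserving the sink, and it holds whatever weights are learned. If each key's rotary logit is at most $t(c-\Delta)$ over the training distances, the sink has weight at least $1/(1+ne^{-\Delta})$ at every length $n$. A logit multiplier of order $\log n$ absorbs the remaining dilution.

Part (a) also bounds extrapolation error. Suppose two heads give a token pair logits that differ by at most $\delta$ at all training distances. The difference has the form $a_0+\mathrm{Re}\sum_j a_je^{im\theta_j}$. Applying (a) with both signs gives $|a_0|+t\sum_j|a_j|\le\delta$. The logits therefore differ by at most $\delta/t$ at every distance.

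## 5 Results

**The Extrapolation Exponent.** Let $N^*(L,t,\gamma)$ be the largest $N$ for which some rotary design is $t$-safe up to $N$ and has margin $\gamma$ on $[1,N)$.

**Theorem 3.** *For all $0<t<1$, $0<\gamma\le1-t$ and $\varepsilon>0$,*
$$\frac{I(1-\gamma)}{I(t)}\le\liminf_{L\to\infty}\frac{\log N^*}{\log L}\le\limsup_{L\to\infty}\frac{\log N^*}{\log L}\le(1+\varepsilon)\frac{I(1-\gamma)+C_\varepsilon}{I(t)}.$$
*The lower bound is attained by fixed designs. If instead $\gamma>1-t$, no fixed design meets both requirements for any $N>L$.*

For fixed designs, $\gamma=1-t$ is therefore an exact threshold. Above it they cannot extrapolate by one token, and below it they reach a power of $L$ greater than one. The ratio of the two bounds can be made to tend to $1$ as $\gamma\to0$, uniformly in $t$, so rescaling gains nothing to leading order. For $\gamma\le1/2$ that ratio is bounded by an absolute constant.

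Table 1: Rounded values of the asymptotic formulas.

| $t$ | $I(t)$ | $\log L/I(t)$ at $L=4096$ | Attained exponent, $\gamma=0.1$ | Attained exponent, $\gamma=0.01$ |
|---|---|---|---|---|
| 0.5 | 0.27 | 31 | 4.5 | 8.8 |
| 0.8 | 0.82 | 10 | 1.5 | 2.9 |
| 0.9 | 1.20 | 7 | 1.0 | 2.0 |

**The Number of Planes** in Theorem 2 is sharp for generic frequencies.

**Proposition 1.** *Suppose $r'$ of the numbers $\theta_j/2\pi$, together with $1$, are linearly independent over $\mathbb Q$. If $r'I(t)>\log L$, the design fails to be $t$-safe at some length.*

For example, the 3B RoPE-ID model has $L=4096$ and, in exact arithmetic, $\theta_j/2\pi=2^{-5-6j/31}$ for $0\le j\le31$. Since $X^{31}-2$ is irreducible, we may take $r'=30$. By (1), this schedule eventually fails to be $0.53$-safe, although it was designed to meet both criteria of Wertheimer et al.

**Damping** removes the limit, at the cost of leaving the class of rotations.

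**Proposition 2.** *Fix $0<t<1-\gamma<1$. For all large $L$ there is a $\theta$ with $O(\log L)$ planes such that $T=t^{2/L}R(\theta)$ satisfies*
$$\sup_{x\ge0}\langle q,T^xk\rangle=\max_{0\le m<L}\langle q,T^mk\rangle\quad\text{for all }q,k,$$
*and some unit $k$ has $\langle k,T^xk\rangle\le1-\gamma$ for every $x\ge1$.*

## 6 Discussion

A rotary embedding that protects the sink can resolve position only over a context polynomial in its training length. Among generic frequencies, too many planes break the sink and too few cause aliasing. The 16k ablation of Wertheimer et al. has this shape: rotating 10 of 40 planes did much better than rotating 5 or 35. That agreement is qualitative, since Theorem 2 is asymptotic and we report no experiments.

Safety here is a guarantee over all query–key pairs. A particular trained model may avoid the bad pairs, and we do not control how deeper layers change their queries and keys on long inputs. Methods that clip distances lie outside Theorem 1. The exact exponent at a fixed margin remains open within the bounds of Theorem 3.

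## A Appendix

### A.1 Gaussian Sums under Coverage and Margin

For a positive definite $d\times d$ matrix $Q$, write $Q(z)=z^\top Qz$. With all sums over $z\in\mathbb Z^d$, put
$$W_Q=\sum e^{-Q(z)},\qquad f_Q(v)=\frac1{W_Q}\sum e^{-Q(z)+i\langle v,z\rangle},\qquad g_Q(v)=\frac1{W_Q}\sum e^{-Q(z+v)} .$$

**Lemma 1 (formal).** *For all $Q$ and $v$:*

1. *$e^{-Q^{-1}(v)/4}\le f_Q(v)\le1$ and $g_Q(v)\le1$.*
2. *$f_{2Q}(v)^2\ge f_Q(v)$ and $g_{2Q}(v)\le g_Q(v)^2$.*
3. *$W_{2Q}^2\le W_QW_{4Q}$.*

**Remark.** Inequality (4) below, and its proof, are due to Regev and Stephens-Davidowitz. The lemma collects standard facts and short consequences of their argument.

*Proof.* Poisson summation gives $g_Q(v)=f_{Q^*}(2\pi v)$, where $Q^*=\pi^2Q^{-1}$ and $Q^{**}=Q$. Pairing $z$ with $-z$ gives $g_Q(v)\ge e^{-Q(v)}$. Together with the trivial bound $f_Q\le1$, this proves part 1.

Let $\vartheta_Q=W_Qf_Q$. The map $(z,z')\mapsto(z+z',z-z')$ is a bijection onto the pairs that are congruent modulo $2$. Also $2Q(z)+2Q(z')=Q(z+z')+Q(z-z')$. Detecting the congruence with characters yields
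$$\vartheta_{2Q}(u+v)\,\vartheta_{2Q}(u-v)=2^{-d}\sum_{\xi\in\{0,\pi\}^d}\vartheta_Q(u+\xi)\,\vartheta_Q(v+\xi).\tag{3}$$
By Cauchy–Schwarz and (3) with equal arguments, the square of the left side is at most $\vartheta_{2Q}(2u)\vartheta_{2Q}(2v)W_{2Q}^2$. Renaming $Q,u,v$ gives
$$f_Q(u)^2f_Q(v)^2\le f_Q(u+v)f_Q(u-v).\tag{4}$$
Since $v+\xi\equiv v-\xi$ modulo $2\pi$, it follows that $f_Q(v+\xi)\ge f_Q(v)f_Q(\xi)$. Two uses of (3) now give
$$\vartheta_{2Q}(v)^2=2^{-d}\sum_\xi\vartheta_Q(v+\xi)\vartheta_Q(\xi)\ge f_Q(v)\,2^{-d}\sum_\xi\vartheta_Q(\xi)^2=f_Q(v)W_{2Q}^2 .$$
This is the first half of part 2. The second follows from $(2Q)^*=Q^*/2$. Finally,
$$W_{2Q}^2=2^{-d}\sum_\xi\vartheta_Q(\xi)^2\le W_Q\,2^{-d}\sum_\xi\vartheta_Q(\xi)=W_QW_{4Q}.\qquad\square$$

For the rest of A.1 and A.2, assume the hypotheses of Theorem 1 and set $\ell=\log(9L/p)$. For $\sigma>0$ define
$$h_\sigma(u)=\sum_{z\in\mathbb Z}e^{-(u-2\pi z)^2/(4\sigma)}=\sqrt{\sigma/\pi}\,\sum_{\nu\in\mathbb Z}e^{-\sigma\nu^2}e^{i\nu u}.$$
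Then $h_\sigma(u)\le h_\sigma(0)\le1+\sqrt{\sigma/\pi}$.

Let $A$ be a list of $n$ plane indices, with repetitions allowed and counted. For $K>0$ put
$$W_A(K)=\sum_{x\in\mathbb Z}e^{-Kx^2/N^2}\prod_{j\in A}h_{\sigma/K}(x\theta_j).$$
Let $\mu_K$ be the probability measure on $\mathbb Z$ proportional to the summand, and let $\hat\mu_K(\phi)=\mathbb E_{\mu_K}\cos x\phi$. We have $W_\emptyset(1)\le1+\sqrt\pi N\le3N$. Appending $j$ to $A$ multiplies $W_A(1)$ by $\mathbb E_{\mu_1}h_\sigma(x\theta_j)$.

Introduce one integer variable $z_j$ for each entry of $A$, and the form
$$Q(x,z)=\frac{x^2}{N^2}+\sum_{j\in A}\frac{(x\theta_j-2\pi z_j)^2}{4\sigma}.$$
Then $W_A(K)=W_{KQ}$, $\hat\mu_K(\phi)=f_{KQ}(\phi,0)$ and $Q^{-1}(\phi,0)=N^2\phi^2$. Lemma 1 gives
$$\hat\mu_{2K}(\phi)\ge\hat\mu_K(\phi)^{1/2}>0,\qquad\mathbb E_{\mu_K}x^2\le\frac{N^2}{2K}.\tag{5}$$
The second bound comes from expanding $\hat\mu_K(\phi)\ge e^{-N^2\phi^2/(4K)}$ at $\phi=0$.

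**Lemma 2 (formal).** *Let $\lambda\ge0$ and $\Lambda>0$. Let $P$ be continuous on $\mathbb T$, with $P(u)\ge e^{\lambda(\cos u-t)}$ and Fourier coefficients $|\hat P(\nu)|\le\Lambda\hat h_\sigma(\nu)$. Then every list $A$ of length $n$ satisfies*
$$W_A(1)\ge3Ne^{-\ell}\Lambda^{-n}.$$

*Proof.* For $n=0$, use $W_\emptyset(1)\ge\sqrt\pi N$. Otherwise take a unit key whose squared norm in plane $j$ is the multiplicity of $j$ in $A$ divided by $n$. By pigeonhole, one training phase $y$ covers at least $pN/L$ distances $x\in[0,N)$. Each satisfies $\sum_{j\in A}\cos(x\theta_j-y_j)\ge tn$. Hence
$$\sum_{x\in\mathbb Z}e^{-x^2/N^2}\prod_{j\in A}P(x\theta_j-y_j)\ge\frac{pN}{eL}\ge3Ne^{-\ell}.$$
Expand the product in Fourier series. Every sum $\sum_xe^{-x^2/N^2+ix\phi}$ is positive by Lemma 1. Bounding the modulus of each coefficient therefore bounds the left side by $\Lambda^nW_A(1)$. $\square$

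**Lemma 3 (formal).** *Let $D\ge1$ be an integer and let $K\ge2D^2$. If $\hat\mu_K(D\theta_j)\ge1-\gamma/32$ for every plane $j$, then*
$$W_A(K)\le8w\gamma^{-1/2}h_{\sigma/K}(0)^n .$$

*Proof.* Write the logit of the pair that attains the margin as $s(x)=\mathrm{Re}\sum_ja_je^{ix\theta_j}$, where $\sum_j|a_j|\le1$. Put
$$E(x)=\sum_j|a_j|(1-\cos x\theta_j),\qquad S=\{x\in\mathbb Z:|x|<N,\ E(x)\le\gamma/8\}.$$
For $x,x'\in S$, Cauchy–Schwarz gives $|s(x)-s(0)|\le\sqrt{2E(x)}\le\sqrt\gamma/2$. It also gives
$$\begin{aligned}|s(x-x')-s(0)-s(x)+s(x')|&\le\sum_j|a_j|\,|e^{ix\theta_j}-e^{ix'\theta_j}|\,|1-e^{ix'\theta_j}|\\&\le\big(\sqrt{2E(x)}+\sqrt{2E(x')}\big)\sqrt{2E(x')}\le\gamma/2 .\end{aligned}$$
If $w\le x-x'<N$, the margin thus forces $s(x)\le s(x')-\gamma/2$.

List the nonnegative elements of $S$ in order and keep every $w$th one, starting from $0$. At most $1+\gamma^{-1/2}$ are kept. Since $S$ is symmetric, $|S|\le4w\gamma^{-1/2}$.

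Now let $x\sim\mu_K$. Markov's inequality gives $\Pr(E(Dx)>\gamma/8)\le1/4$, and (5) gives $\Pr(|Dx|\ge N)\le1/4$. So $Dx\in S$ with probability at least $1/2$. Each atom of $\mu_K$ is at most $h_{\sigma/K}(0)^n/W_A(K)$, and the claim follows. $\square$

### A.2 Proof of Theorem 1

Fix $\eta\in(0,1/20]$. Case 1 determines a threshold $t_0=t_0(\eta)<1$. Constants $C$ depend only on $\eta$.

**Case 1: $t>t_0$.** Put $\sigma=2(1-t)/\eta$, so that $\gamma\le\sigma$. Fix $\sigma_0$ such that $h_{\sigma'}(0)\le e^\eta$ for all $\sigma'\le\sigma_0$. We take $t_0$ close enough to $1$ that $\sigma\le\sigma_0/2$ and that the estimates below for small $\sigma$ and $\gamma$ hold.

**Choosing the list.** For $|u|\le\pi$ we have $u^2\le8(1-\cos u)$. Hence $e^\eta h_\sigma(u)\ge e^{(2/\sigma)(\cos u-t)}$, and Lemma 2 applies with $\Lambda=e^\eta$.

Start from the empty list. Append an index whenever doing so multiplies $W_A(1)$ by at most $e^{-1/4}$. At every stage $e^{-\ell-\eta n}\le e^{-n/4}$. The process therefore stops with
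$$n\le5\ell,\qquad W_A(1)\ge3Ne^{-(1+5\eta)\ell},\qquad\mathbb E_{\mu_1}h_\sigma(x\theta_j)>\tfrac34\ \text{ for all }j.\tag{6}$$

**Concentrating the phases.** For $u\in\mathbb T$, let $|u|$ be its distance from $0$. Fix $j$, and suppose $|u|\ge8\sqrt\sigma$. Every $v$ is at distance at least $4\sqrt\sigma$ from $0$ or from $u$. For small $\sigma$, therefore,
$$h_\sigma(v)+h_\sigma(v-u)\le1+e^{-4}+o(1)\le\tfrac98 .$$
By (6),
$$\frac{\mathbb E_{\mu_1}h_\sigma(x\theta_j-u)}{\mathbb E_{\mu_1}h_\sigma(x\theta_j)}\le\frac12 .$$
This ratio equals $g_{Q'}(0,\dots,0,u/2\pi)$, where $Q'$ is the form for $A$ with $j$ appended. Let $K_1$ be the least power of two that is at least $3\log(1/\sigma)$. Iterating part 2 of Lemma 1, and using $h_{\sigma/K_1}\le2$, gives
$$\mathbb E_{\mu_{K_1}}h_{\sigma/K_1}(x\theta_j-u)\le2^{1-K_1}.$$

The arc $|u|\ge8\sqrt\sigma$ has a $\sqrt{\sigma/K_1}$-net of at most $7\sqrt{K_1/\sigma}$ points. Within that distance of $0$ we have $h_{\sigma/K_1}\ge e^{-1/4}$. For small $\sigma$, it follows that
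$$\Pr_{\mu_{K_1}}\big(|x\theta_j|\ge8\sqrt\sigma\big)\le7e^{1/4}\sqrt{K_1/\sigma}\;2^{1-K_1}\le\sigma .$$
Thus $\hat\mu_{K_1}(\theta_j)\ge1-34\sigma\ge e^{-35\sigma}$.

Let $K_2$ be the least power of two that is at least $1120\sigma/\gamma$, and put $K=K_1K_2$. By (5), $\hat\mu_K(\theta_j)\ge1-\gamma/32$ for every $j$. Lemma 3 with $D=1$ gives
$$W_A(K)\le8w\gamma^{-1/2}e^{5\eta\ell}.\tag{7}$$

**Comparing three scales.** Let $K_0\ge2$ be the largest power of two with $K_0\sigma\le\sigma_0$. Directly from the definition,
$$W_A(1/K_0)\le3N\sqrt{K_0}\,e^{5\eta\ell}.\tag{8}$$
By part 3 of Lemma 1, $\log W_A(2^m)$ is convex in $m\in\mathbb Z$. With $a=\log K/\log K_0$, this gives
$$(1+a)\log W_A(1)\le\log W_A(K)+a\log W_A(1/K_0).$$
Substituting (6)–(8),
$$\log\frac Nw\le(1+10\eta)\,\ell\,\frac{\log(KK_0)}{\log K_0}+\log\big(3\sqrt{K/\gamma}\big).$$
Here $KK_0\le C\gamma^{-1}\log(1/\gamma)$ and $K_0\ge1/(C(1-t))$. By (1), for $t_0$ close enough to $1$, both $\log(KK_0)$ and the last term are at most $2(1+\eta)I(1-\gamma)$. Likewise $\log K_0\ge2I(t)/(1+\eta)$. Hence
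$$\log\frac Nw\le(1+10\eta)(1+\eta)^2\Big(\frac\ell{I(t)}+2\Big)I(1-\gamma).\tag{9}$$

**Case 2: $t\le t_0$.** Choose $\lambda$ with $\psi'(\lambda)=t$, and expand $e^{\lambda\cos u}=\sum_\nu b_{|\nu|}e^{i\nu u}$. The $b_\nu$ are modified Bessel functions, which are positive and decreasing in $\nu$. They satisfy
$$b_0e^{-\lambda t}=e^{-I(t)},\qquad b_1=tb_0,\qquad b_\nu\le b_0\frac{(\lambda/2)^\nu}{\nu!}.$$
The ratio $\lambda/t$ is bounded on $(0,t_0]$. So some integer $M=M(\eta)\ge1$ has $2\sum_{\nu>M}b_\nu\le\eta t^2b_0$ for all such $t$. Put
$$P(u)=e^{-\lambda t}\Big(\eta t^2b_0+\sum_{|\nu|\le M}b_{|\nu|}e^{i\nu u}\Big),\qquad\sigma=\frac{\log(1/t)}{M^2}.$$
Then $P(u)\ge e^{\lambda(\cos u-t)}$, and $e^{-\sigma\nu^2}\ge t$ for $|\nu|\le M$. Lemma 2 therefore applies with $\Lambda=e^{-I(t)}(1+\eta t^2)\sqrt{\pi/\sigma}$.

**Choosing the list.** Start from the empty list. Append an index whenever doing so multiplies $W_A(1)$ by at most $(1+\eta t^2)\sqrt{\sigma/\pi}$. At every stage, Lemma 2 gives $e^{nI(t)}(1+\eta t^2)^{-2n}\le e^\ell$. Since $t^2\le I(t)$, the process stops with
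$$n\le\frac\ell{(1-2\eta)I(t)}.\tag{10}$$
At that point every plane $j$ satisfies
$$2\sum_{\nu\ge1}t^{\nu^2/M^2}\hat\mu_1(\nu\theta_j)>\eta t^2 .$$
Choose an integer $M'\ge2M$ with $2\sum_{\nu>M'}t_0^{\nu^2/M^2-2}\le\eta/2$. Choose $B>2$ with $t_0^{B-2}\le\eta/(4M')$. Both depend only on $\eta$. For each $j$ there is then an integer $1\le\nu_j\le M'$ with
$$\hat\mu_1(\nu_j\theta_j)\ge\frac{\eta t^2}{4M'}\ge t^B .$$

**Concentrating the phases.** Put $D=M'!$. Let $K$ be the least power of two that is at least $32D^2B\log(1/t)/\gamma$. Since $B\log(1/t)\ge1$, we have $K\ge2D^2$. By (5),
$$1-\hat\mu_K(\nu_j\theta_j)\le1-t^{B/K}\le\frac\gamma{32D^2}.$$
For integers $m$ we have $1-\cos mu\le m^2(1-\cos u)$. Taking $m=D/\nu_j$ verifies the hypothesis of Lemma 3.

**Bounding the length.** Expand each factor $h_{\sigma/K}$ of $W_A(K)$ in Fourier series. All the resulting sums over $x$ are positive. Keeping only the constant term gives
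$$W_A(K)\ge N\sqrt{\pi/K}\,\Big(\frac\sigma{\pi K}\Big)^{n/2}.$$
Together with Lemma 3, this yields
$$\frac Nw\le8\sqrt{K/\gamma}\,\big(1+\sqrt{\pi K/\sigma}\big)^n .$$
Since $K/\sigma\le C/\gamma$ and $K\le C\log(1/t)/\gamma$,
$$\log\frac Nw\le(n+2)\Big(\tfrac12\log\tfrac1\gamma+C\Big)+\tfrac12\log\log\tfrac1t .$$
By (1), the last term is at most $C/I(t)$ on $(0,t_0]$. Using (1), (10) and $\ell\ge1$, we obtain
$$\log\frac Nw\le\frac1{1-2\eta}\Big(\frac\ell{I(t)}+2\Big)\big(I(1-\gamma)+C\big).\tag{11}$$

Choosing $\eta$ small in terms of $\varepsilon$ in (9) and (11) proves (2). $\square$

### A.3 Proof of Theorem 2

For $v$ uniform on $\mathbb T^r$ and $0<\tau<1$, Chernoff's bound reads
$$\Pr\Big(\frac1r\sum_j\cos v_j\ge\tau\Big)\le e^{-rI(\tau)}.\tag{12}$$
For (b), take $q=k$ of unit norm, with equal energy in all planes. Each $x\theta$ with $x\ne0$ is uniform. By (12) and a union bound, the margin fails with probability at most $1/r$.

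For (a), choose $t<t_1<t_2<1$ and $H>I(t_2)$ such that $(1-\varepsilon)H/I(t)=1-3\alpha$ with $\alpha>0$. Put $\rho=(t_1-t)/2$. Fix integers $J\ge1$ and $b\ge2$ with
$$\alpha(3/2)^J>\frac{\log(\pi/\rho)}{I(t)},\qquad b\ge\frac{2\pi(J+1)}\rho .$$
None of these depends on $L$. Let $L_0=\lfloor L/(2b^J)\rfloor$, and let $Y_0,\dots,Y_J$ be independent and uniform on $\mathbb T^r$. Below, $|V|$ denotes the normalized Haar measure of a set $V$.

**Covering most phases.** Consider the product density $\varphi(y)=\exp\big(\lambda\sum_j\cos y_j-r\psi(\lambda)\big)$, where $\psi'(\lambda)=t_2$. Under this density, $r^{-1}\log\varphi\to I(t_2)$ in probability. So the truncation $\tilde\varphi=\varphi\,\mathbf 1\{\varphi\le e^{rH}\}$ has integral $1-o(1)$. For large $L$, each function
$$F_j(y)=\tilde\varphi(y)(\cos y_j-t_1)$$
has Haar mean at least $(t_2-t_1)/2$ and second moment at most $4e^{rH}\le4L^{1-3\alpha}$.

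Let $V_0$ be the set of $v$ for which $\sum_{m<L_0}F_j(mY_0-v)\le0$ for some $j$. If $v$ is uniform and independent of $Y_0$, the points $mY_0-v$ are uniform and pairwise independent. Chebyshev's inequality gives, for large $L$,
$$\mathbb E|V_0|=O(rL^{1-3\alpha}/L_0)\le L^{-2\alpha}.$$
Thus $|V_0|\le L^{-\alpha}$ with probability $1-o(1)$.

Let $v\notin V_0$, and let $\omega_j\ge0$ be any weights with sum $1$. Then $\sum_{m<L_0}\sum_j\omega_jF_j(mY_0-v)>0$. Some $m<L_0$ therefore has
$$\sum_j\omega_j\cos(mY_0-v)_j\ge t_1.\tag{13}$$

**Covering all phases.** Define $V_l=V_{l-1}\cap(V_{l-1}+Y_l)$ for $1\le l\le J$. Given $V_{l-1}$, the expectation of $|V_l|$ is $|V_{l-1}|^2$. Applying Markov's inequality $J$ times shows that, with probability $1-o(1)$,
$$|V_J|\le L^{-\alpha(3/2)^J}<(\rho/\pi)^r .$$
On this event, every $v\in\mathbb T^r$ is within $\rho$ in each coordinate of some $v'\notin V_J$. By construction there are $e_l\in\{0,1\}$ with $v'-\sum_le_lY_l\notin V_0$. By (13), for any weights $\omega$ some $m<L_0$ satisfies
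$$\sum_j\omega_j\cos\Big(mY_0+\sum_{l=1}^Je_lY_l-v\Big)_j\ge t_1-\rho.\tag{14}$$

**Passing to one frequency vector.** Use representatives in $[0,2\pi)^r$. Put $n_0=bL_0$, and $n_l=b$ for $l\ge1$. Define, coordinatewise,
$$Z_J=Y_J,\qquad Z_l=\frac{2\pi\lfloor n_lY_l/2\pi\rfloor+Z_{l+1}}{n_l}\quad(0\le l<J).$$
By downward induction each $Z_l$ is uniform, so we may take $\theta=Z_0$. Moreover $\|Z_l-Y_l\|_\infty\le2\pi/n_l$, and $L_0b^l\theta\equiv Z_l$ modulo $2\pi$ for $l\ge1$.

The integer $m'=m+L_0\sum_le_lb^l$ is less than $2b^JL_0\le L$. Its phase $m'\theta$ differs from $mY_0+\sum_le_lY_l$ by at most $2\pi(J+1)/b\le\rho$ in each coordinate. By (14),
$$\sum_j\omega_j\cos(m'\theta_j-v_j)\ge t_1-2\rho=t .$$
Every function $y\mapsto\langle q,R(y)k\rangle$ is a nonnegative multiple of some $\sum_j\omega_j\cos(y_j-v_j)$, whose maximum is $1$. This proves (a). $\square$

### A.4 Proofs for Section 5

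*Proof of Theorem 3.* The upper bound is Theorem 1 with $p=w=1$. The lower bound is Theorem 2, with $\varepsilon\to0$ after $L\to\infty$.

For the last statement, suppose a fixed design has margin $\gamma>1-t$ on $[1,N)$ with $N>L$, attained by unit vectors $q,k$. Put $q'=q+(1-\langle q,k\rangle)k$. Then $\langle q',k\rangle=1$, and $\langle q',R(x\theta)k\rangle\le1-\gamma$ for $1\le x\le L$. The rotary logit
$$m\mapsto\langle R(L\theta)k,R(m\theta)q'\rangle=\langle q',R((L-m)\theta)k\rangle$$
is thus at most $1-\gamma<t$ for $0\le m<L$, and equals $1$ at $m=L$. Safety fails for $c$ slightly below $1$. $\square$

*Proof of Proposition 1.* Take a unit key with equal energy in the $r'$ planes. The phases $y\in\mathbb T^{r'}$ with $\langle R(y)k,R(y_m)k\rangle\ge t$ for some $m$ form a closed set. By (12), its measure is at most $Le^{-r'I(t)}<1$. By Kronecker's theorem, the phases $x\theta$ with $x\ge0$ are dense in $\mathbb T^{r'}$. Some distance is therefore uncovered. $\square$

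*Proof of Proposition 2.* Choose $\varepsilon>0$ with $(1-\varepsilon)I(1-\gamma)>I(t)$, and apply Theorem 2 at length $\lfloor L/2\rfloor$. Given $q,k$, let $G=\max_y\langle q,R(y)k\rangle\ge0$. By (a), some $m<L/2$ has
$$\langle q,T^mk\rangle\ge t^{2m/L}\cdot tG\ge t^2G .$$
Every $x\ge L$ has $\langle q,T^xk\rangle\le t^2G$. This proves the first claim.

For large $L$, the range in (b) includes $[1,L)$. The equal-energy key used there has $\langle k,T^xk\rangle\le1-\gamma$ on that range. For $x\ge L$ it has $\langle k,T^xk\rangle\le t^2<1-\gamma$. $\square$
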